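# Online Collaborative Filtering with Noisy and Diverse Players: Dynamic Regret in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In each of $T$ rounds, $n$ players take turns choosing among $m$ options and report what they paid. Costs change arbitrarily between rounds, and any number of players may lie. Awerbuch and Hayes showed that an unknown set of players with exactly identical costs can nearly match the best option of every round. We ask what remains possible when honest players disagree, so that no lie can ever be proved.

For bounded $m$, we give a polynomial-time protocol under which any $\tilde\Omega(\varepsilon^{-2})$ honest players with the same *expected* costs have average dynamic regret $O(\varepsilon)$ after $O(\varepsilon^{-4}\log n)$ rounds. The exponent 4 is optimal under the bipartite planted clique conjecture, although $O(\varepsilon^{-2}\log n)$ rounds suffice with unlimited computation. The dependence on group size is optimal up to logarithms unconditionally, and no protocol is optimal for all sizes at once.

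We then drop all assumptions on the costs. A second polynomial-time protocol lets *every* set of $\mathrm{poly}(m/\varepsilon)$ or more honest players come within $O(\varepsilon)$ of its best common option in each round, on average over $\mathrm{poly}(m/\varepsilon)\log n$ rounds.

**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Multiagent systems; F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical algorithms and problems

**General Terms:** Algorithms, Theory

**Keywords:** Collaborative filtering, Dynamic regret, Byzantine players, Bandit feedback, Planted clique

## 1. INTRODUCTION

Suppose that many people face the same choice every day, say among routes or suppliers, and that the right answer changes arbitrarily overnight. No single person can keep up with such a world. A group can, because those who choose early may report to those who choose late. The difficulty is knowing whose reports to believe.

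Awerbuch and Hayes [4] asked whether a community can do as well as if its members knew one another. They showed that it nearly can, provided that its members pay exactly the same costs. Under that assumption, one disagreement proves that an advisor is an outsider.

Most reports admit no such proof. Two drivers on the same road meet different delays, and two friends with similar tastes dislike different meals. A liar can hide among these differences. He can also disparage the best option, so that the evidence against him is seldom collected.

We show that low dynamic regret survives, and that the number of rounds needed is still only logarithmic in the size of the population. In fact, the players need not resemble one another at all. It suffices for each of them to keep her regret from being positively correlated with that of any player before her. These pairwise conditions protect exponentially many coalitions against exponentially many sequences of decisions.

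Noise also creates two obstacles, and we determine both. Learning whom to trust takes quadratically more rounds in polynomial time than with unlimited computation, under a standard hardness conjecture. Moreover, a protocol must trade the welfare of small communities against that of large ones.

## 2. PROBLEM DEFINITION

There are $n\ge3$ players, $m\ge2$ options and $T$ rounds. Each player takes one turn per round. At Player $i$'s turn in round $t$, a cost vector $c_{i,t}\in[0,1]^m$ is fixed. Without seeing it, she draws an option $A_{i,t}$ from a distribution $p_{i,t}$ and pays $C_{i,t}=c_{i,t}(A_{i,t})$. She then posts $(A_{i,t},C_{i,t})$ on a public board. This *bandit feedback* is our default. Under *full feedback*, she instead sees and posts all of $c_{i,t}$.

A fixed but unknown set of players is *honest*: they follow the protocol and post truthfully. The others post any values in the permitted range. An adaptive, possibly randomized adversary chooses their posts, the cost vectors and the order of turns. It cannot foresee the coins of honest players. Unlike [4], we do not require anyone's coins to be verifiable.

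**Definition 2.1.** *A fixed set $S$ of honest players is a* community *if:*

1. *its members take their turns in the same relative order in every round; and*
2. *for each $t$ there is a vector $\mu_t$, determined before the first member's turn in round $t$, such that each member's cost vector $c_{i,t}$ has mean $\mu_t$ conditional on everything before her turn.*

*The regret of a member and of the community are*
$$R_i=\frac1T\,\mathbb E\sum_t\Big(\mu_t(A_{i,t})-\min_a\mu_t(a)\Big),\qquad R(S)=\frac1{|S|}\sum_{i\in S}R_i .$$

The consistent sets of [4] are the noiseless case $c_{i,t}=\mu_t\in\{0,1\}^m$. Note that we measure regret per round as well as per player.

**Definition 2.2.** *A* coalition *is any nonempty set $S$ of honest players. Its regret is*
$$\mathrm{Reg}(S)=\frac1{|S|T}\sum_t\max_a\sum_{i\in S}\big(C_{i,t}-c_{i,t}(a)\big).$$

**Remark:** The maximum is taken separately in each round. For a community, $R(S)\le\mathbb E\,\mathrm{Reg}(S)$.

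To see why noise matters, consider dismissing every advisor who reports a different cost for the option we chose. If costs are independent coin flips with biases $1/2\pm\varepsilon$, the members soon dismiss one another. Following the single most reliable report does not help either, since about $\varepsilon^{-2}$ independent reports are needed to identify the better option. A player must therefore rely on a large set of advisors, and there are exponentially many sets to choose from.

Our first result is that this can be done efficiently. In the upper bounds, $1/\varepsilon$ is an integer, at least 2. Polynomial time means polynomial in $n$, $m$, $T$ and the length of a posted number.

**Theorem 2.1.** *Let $T\ge(m/\varepsilon)^4\ln n$. The protocol of Figure 2 runs in polynomial time, and the $r$-th member $i$ of any community has*
$$R_i=O\Big(\varepsilon+\frac{m^2\ln(mr/\varepsilon)}{\varepsilon r}\Big).$$
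*Consequently, every community of size $k$ has*
$$R(S)=O\Big(\varepsilon+\frac{m^2\ln^2(mk/\varepsilon)}{\varepsilon k}\Big).$$

For bounded $m$, both the number of rounds and the dependence on $k$ are essentially best possible.

**Theorem 2.2.**

*(a) Assume the bipartite planted clique conjecture (Conjecture 6.1). Fix $0<\alpha<1/4$ and an integer $\gamma\ge1$, and let $m=2$, $k=T^\gamma$, $n=k^3$. No polynomial-time protocol guarantees $R(S)\le T^{-1/4-\alpha}$ for all communities of size $k$ and all large $T$. This holds even with full feedback.*

*(b) For every $\varepsilon$, there is an exponential-time protocol under which every community of every size $k$ has*
$$R(S)\le\varepsilon+\frac m\varepsilon\Big(\frac{\ln m}k+\frac{\ln 2n}T\Big).$$

*(c) Let $m=2$, $k,K\ge2$ and $n\ge2K^k$, and let $T$ and $\varepsilon>0$ be arbitrary. Suppose a protocol, efficient or not, guarantees $R(S)\le\varepsilon$ for all communities of size $K$. Then, on some instance, a community of size $k$ has $R(S)=\Omega(\min\{1,1/(\varepsilon k)\})$.*

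**Remark:** By (c), the term $1/(\varepsilon k)$ cannot be improved in any bound that is independent of $n$. Taking $K=k$ shows that regret $\varepsilon$ requires $k=\Omega(\varepsilon^{-2})$. Fixing $k$ and letting $K$ grow shows that the parameter $\varepsilon$ cannot be eliminated: there is no function $f(k)\to0$ such that, for every $n$ and large enough $T$, one protocol guarantees $R(S)\le f(|S|)$ for all communities. The noiseless protocol of [4] does have such a guarantee.

Our last theorem assumes nothing about the costs or the order of turns.

**Theorem 2.3.** *Let $0<\delta<1$ and $\ell=\ln(n/\delta)$. The protocol of Figure 3 runs in polynomial time. With probability at least $1-\delta$, the following holds for all coalitions simultaneously.*

*(a) With bandit feedback and $T\ge m^3\ell/\varepsilon^6$, we have $\mathrm{Reg}(S)=O(\varepsilon)$ whenever $|S|\ge m^2/\varepsilon^3$.*

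*(b) With full feedback and $T\ge m^2\ell/\varepsilon^4$, we have $\mathrm{Reg}(S)=O(\varepsilon+\sqrt{m/|S|})$.*

Since coalitions may be chosen in hindsight, a population of simple tastes competes with each player's *own* best decisions, even if no two players are alike.

**Corollary 2.4.** *Suppose costs are 0 or 1, and identify Player $i$ with the set $\{(t,a):c_{i,t}(a)=1\}$. On the event of Theorem 2.3(a), for every $d$, every coalition $H$ with VC dimension at most $d$ and $|H|\ge(11m/\varepsilon)^{d+4}$ satisfies*
$$\frac1{|H|T}\sum_{i\in H}\sum_t\Big(C_{i,t}-\min_ac_{i,t}(a)\Big)=O(\varepsilon).$$

| Group | Feedback | Time | Group size | Rounds |
|---|---|---|---|---|
| community | bandit | exponential | $\varepsilon^{-2}$ | $\varepsilon^{-2}\log n$ |
| community | bandit | polynomial | $\varepsilon^{-2}$ | $\varepsilon^{-4}\log n$ (∗) |
| any coalition | full | polynomial | $\varepsilon^{-2}$ | $\varepsilon^{-4}\log n$ (∗) |
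| any coalition | bandit | polynomial | $\varepsilon^{-3}$ | $\varepsilon^{-6}\log n$ |

**Figure 1: Sufficient conditions for regret $O(\varepsilon)$, for bounded $m$ and ignoring factors of $\log(1/\varepsilon)$. Exponents marked (∗) are optimal under Conjecture 6.1.**

**Remark:** We do not determine the best exponents in the last row. Under Conjecture 6.1, the exponent for rounds lies between 4 and 6. We also make no claim that our dependence on $m$ is optimal.

## 3. COMPARISON WITH EXISTING WORK

We seek three properties together: a benchmark that changes every round, protection for a tiny fraction of the population, and tolerance of honest disagreement. To our knowledge, no earlier polynomial-time protocol has all three.

**Identical players.** In our normalization, Awerbuch and Hayes [4] obtain regret $O(m/k+m^2\log^2n/T)$ for identical binary costs, a fixed schedule and verifiable coins. In that setting their bound is better than ours. Theorem 2.2 shows that it cannot extend to noisy costs. Our induction in Lemma 5.6, which charges a player's regret partly to her advisors, is in the spirit of their two-level potential.

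**Static benchmarks.** Awerbuch and Kleinberg [5] compete with a fixed option under bandit feedback. Christiano [12] does so for every coalition under full feedback. Treating each sequence of options as an expert turns his algorithm into a dynamic one, but it then takes time exponential in $T$. He asks for efficient algorithms for such parallel problems, and for bandit feedback. Theorem 2.3 provides both when each user meets each problem once, although with polynomial rather than logarithmic dependence on $m$.

**Matrix methods.** Online matrix prediction [17] controls the total loss of all users, which does not protect a minority. Christiano [11] gives a robust polynomial-time protocol for accept-or-decline decisions. With one resource per round, its guarantee in our normalization is $O\big(\frac nk(\frac1n+\frac1T)^{1/3}\big)$. This is informative only if $k\gg n^{2/3}$ and $T\gg(n/k)^3$. Our group sizes do not depend on $n$.

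**Borrowed tools.** Our weight update is the Prod rule [10]. Choosing predictions that defeat a weighted family of tests is defensive forecasting [22]; see also [20]. Kearns, Roth and Ryu [18] use orthogonality between successive learners to aggregate information among truthful agents. Exploration inversely proportional to a predicted gap comes from [1, 13]. Figure 3 builds on regret matching [7, 15], and on the fact that pairwise correlations control all large submatrices, as in [2].

Theorem 2.2(b) is a direct combination of Christiano's subset specialists [12, 14] with Exp4 [3], included to establish the computational gap. The reduction for Theorem 2.2(a) follows the sparse PCA literature [6], using the Gaussianization and random rotation devices of [21, 9].

## 4. ALGORITHMS

In both protocols, Player $i$ keeps a weight $w_j$ for every player $j$. The weight grows when $j$'s report would have predicted $i$'s error. She acts so that her total weight cannot increase, whatever her costs turn out to be. It follows that nobody's reports predict her errors for long.

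A player's state is a function of the board. We therefore *define* quantities such as $p_j$ and $u_j$ by running the protocol on the posts, whether or not $j$ is honest. Everyone can compute them, and they always lie in their intended ranges. We write $P$ for the set of players who have already posted in the current round, and omit the index $t$.

> **Initialize:** $\theta=\varepsilon/m$, $\eta=\theta^2/m$, and $w_j=1$ for all $j\in[n]$, including $j=i$. Let $\Gamma$ be the set of multiples of $\theta/3$ in $(0,1/m]$.
>
> **At each turn:**
>
> 1. For each option $a$ and each $s>0$, define
> $$Y_a(s)=\min\left\{1,\ \frac{w_i+\sum_{j\in P:A_j=a}w_jC_j/(s+p_j(a))}{\sum_{j\in P:A_j=a}w_j/(s+p_j(a))}\right\},$$
> with $Y_a(s)=1$ if the sums are empty.
> 2. Let $b$ minimize $Y_b(1/m)$. Set $\nu=Y_b(1/m)-\varepsilon$ and $s(b)=1/m$.
> 3. For $a\ne b$, let $s(a)$ be the least $s\in\Gamma$ with $s\,(Y_a(s)-\nu)\ge\theta$. For all $a$, set $y(a)=Y_a(s(a))$.
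> 4. Set $p(a)=s(a)$ for $a\ne b$, and give the remaining probability to $b$. Draw $A\sim p$, pay $C$, and post.
> 5. Set $x_i=C-y(A)$. For $j\in P$ with $A_j=A$, set
> $$x_j=\frac{(C-y(A))(C_j-y(A))}{s(A)+p_j(A)}.$$
> Set all other $x_j$ to 0. For all $j$, update $w_j\leftarrow w_j(1+\eta x_j)$.

**Figure 2: The community protocol for Player $i$.**

Here $y(a)$ is a forecast of the cost of $a$, and an option is explored at a rate of about $\theta/(y(a)-\nu)$. The forecast and the rate are chosen together. The denominator $s+p_j(a)$ lets a report on a rarely tried option count heavily, but only while Player $i$ also tries that option rarely.

Members of an arbitrary coalition have no common cost to forecast, so the second protocol works directly with regrets.

> **Initialize:** $w_j=1$ for all $j$. Let $\eta=\varepsilon^4/m^3$ for bandit feedback, and $\eta=\varepsilon^2/m^2$ for full feedback.
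>
> **At each turn:**
>
> 1. Let $\lambda=\sum_{j\in P}w_ju_j\in\mathbb R^m$. Let $q$ be the distribution proportional to the positive part $\lambda^+$, or uniform if $\lambda^+=0$.
> 2. *Bandit feedback:* play $A\sim p$, where $p(a)=(1-\varepsilon)q(a)+\varepsilon/m$, post, and set $\hat c(a)=C\,\mathbf 1\{A=a\}/p(a)$.
>
>    *Full feedback:* play $A\sim q$, post, and set $\hat c=c$.
> 3. Let $v_i(a)=\langle q,\hat c\rangle-\hat c(a)$.
> 4. Set $u_i(a)=v_i(a)$ if $\lambda(a)>0$, and $u_i(a)=\max\{v_i(a),0\}$ otherwise.
> 5. For $j\in P$, update $w_j\leftarrow w_j(1+\eta\langle u_j,u_i\rangle)$.

**Figure 3: The coalition protocol for Player $i$.**

The vector $v_i$ estimates Player $i$'s regret against each option. These vectors cannot themselves be made uncorrelated at low cost: if an option is bad for everyone, all players should have negative regret against it. Step 4 discards negative regret in the coordinates where the advisors' weighted regret is already nonpositive. The result still bounds $v_i$ from above, and its correlations can be controlled.

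**Remark:** We analyze exact arithmetic. To keep numbers polynomially long, round each new weight down with relative error at most $1/(2T)$. Also round $u_i(a)$ to a multiple of $\varepsilon$, downward if $\lambda(a)>0$ and upward otherwise. Total weights still never increase. The term $\ln n$ in Lemma 5.1 becomes $\ln 2n$, Lemma 5.7 gains an additive $\varepsilon$, and otherwise only constants change.

## 5. ANALYSIS OF THE ALGORITHMS

**Notation 5.1.** *Within a given round, $\mathbb E_i$ denotes expectation conditional on everything before Player $i$'s turn, including the adversary's earlier choices. Under this conditioning, $A_i$ and $c_i$ are independent.*

Both analyses start from the usual guarantee for the Prod update.

**Lemma 5.1.** *Suppose $n$ weights start at 1 and are updated by $w_j\leftarrow w_j(1+\eta x_{j,t})$. Suppose that in every round $|\eta x_{j,t}|\le1/2$ for all $j$, and $\sum_jw_jx_{j,t}\le0$. Then, for every $j$,*
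$$\sum_tx_{j,t}\le\frac{\ln n}\eta+\eta\sum_tx_{j,t}^2 .$$

*Proof.* The weights stay positive and their sum never increases. Hence $\sum_t\ln(1+\eta x_{j,t})\le\ln n$. Now use $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. □

### Communities

**Lemma 5.2.** *The protocol of Figure 2 is well defined, and at every turn:*

*(i) $\theta/2\le s(a)\le p(a)\le m\,s(a)$ for all $a$, and $\sum_ap(a)/s(a)\le2m$;*

*(ii) $y(a)-\nu\ge\theta/s(a)$ for all $a$, and $\sum_ap(a)(y(a)-\nu)\le3\varepsilon$;*

*(iii) $|\eta x_j|\le1/2$ for all $j$, and $\sum_jw_jx_j\le0$.*

*Proof.* Let $h_a(s)=s(Y_a(s)-\nu)$. By the choice of $b$, we have $h_a(1/m)\ge\theta$, with equality for $a=b$. Since $1/m\in\Gamma$, step 3 succeeds, and the first part of (ii) holds. Since $|Y_a-\nu|\le2$, we get $s(a)\ge\theta/2$. The rest of (i) follows from $1/m\le p(b)\le1$.

Write the fraction in step 1 as $F(s)/D(s)$. When the sums are nonempty, $F$ and $D$ both have logarithmic derivatives in $[-1/s,0]$. So $|Y_a'(s)|\le1/s$ wherever the derivative exists, and $h_a$ is 3-Lipschitz. This also holds when the sums are empty. For $a\ne b$, the point $s(a)-\theta/3$ belongs to $\Gamma$ and fails the test in step 3. Hence $h_a(s(a))\le2\theta$. Together with $y(b)-\nu=\varepsilon$, this bounds the sum in (ii) by $2\theta m+\varepsilon=3\varepsilon$.

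By (i), applied to both $i$ and $j$, we have $|x_j|\le1/\theta$. Thus $|\eta x_j|\le\theta/m\le1/2$. Finally, evaluating $F$ and $D$ for option $A$ at $s(A)$,
$$\sum_jw_jx_j=(C-y(A))\,(F-y(A)D).$$
If $F\le D$, the second factor is zero. Otherwise $y(A)=1$, so the first factor is nonpositive and the second is positive. □

From now on, fix a community $S$.

**Lemma 5.3.** *Let $i\in S$, and let $j$ be either $i$ or an earlier member. Then Player $i$'s variables satisfy $\frac1T\mathbb E\sum_tx_{j,t}\le2\varepsilon\theta$.*

*Proof.* For $j\ne i$, Lemma 5.2(i) and the inequality $(s+p)^2\ge4sp$ give
$$\mathbb E_i\,x_j^2\le\frac{p_i(A_j)}{(s_i(A_j)+p_j(A_j))^2}\le\frac m{4p_j(A_j)} .$$
Since $j$ is honest, $\mathbb E[1/p_j(A_j)]=m$. So $\mathbb E\,x_j^2\le m^2/4$, and this also holds for $j=i$. Lemma 5.1 and $T\ge\theta^{-4}\ln n$ now give the bound
$$\frac{m\ln n}{\theta^2T}+\frac{m\theta^2}4\le2m\theta^2=2\varepsilon\theta .\qquad□$$

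Player $i$'s forecast depends on the noise in her advisors' reports, and outsiders can amplify that dependence by copying them. We therefore need a bound that holds for all possible forecasts and exploration rates at once.

**Definition 5.1.** *Fix a round, with mean vector $\mu$, and a set $J$ of $N\ge1$ members. For $a\in[m]$, $s\in\Gamma$ and $\xi\in[-1,1]$, let*
$$Q(a,s,\xi)=\sum_{j\in J}\frac s{s+p_j(a)}\Big(\tfrac12p_j(a)\,\xi^2-\mathbf 1\{A_j=a\}\,\xi\,(\xi+\mu(a)-C_j)\Big).$$
*Let $Q^*$ be the supremum of $Q$, and let $\Lambda_N=2+\ln(9mN/\varepsilon)$.*

Taking $\xi=0$ shows that $Q^*\ge0$.

**Lemma 5.4.** $\mathbb E\,Q^*\le\Lambda_N$.

*Proof.* Fix $a,s,\xi$ and $j\in J$. Write $p=p_j(a)$ and $z=s/(s+p)\in[0,1]$. Both are determined before $j$'s turn. By Hoeffding's lemma,
$$\begin{aligned}
\mathbb E_j\exp\big(-z\mathbf 1\{A_j=a\}\,\xi(\xi+\mu(a)-C_j)\big)
&\le1-p+p\exp(-z\xi^2+z^2\xi^2/8)\\
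&\le1-p\big(1-e^{-7z\xi^2/8}\big)\\
&\le\exp(-pz\xi^2/2).
\end{aligned}$$
The last step uses $1-e^{-7x/8}\ge x/2$ on $[0,1]$. Applying this to the members of $J$ in order gives $\mathbb E\exp Q(a,s,\xi)\le1$.

Since $|\partial Q/\partial\xi|\le4N$, restricting $\xi$ to multiples of $1/N$ lowers the supremum by at most 2. The number of triples that remain is $m(3/\varepsilon)(2N+1)\le9mN/\varepsilon$. By Jensen's inequality, the expected maximum over them is at most $\ln(9mN/\varepsilon)$. □

**Notation 5.2.** *Let $a_t^*$ be the first option minimizing $\mu_t$. For $i\in S$, define*
$$g_{i,t}=\frac\theta{s_{i,t}(a_t^*)}\in(0,2],\qquad G_i=\frac1T\,\mathbb E\sum_tg_{i,t}.$$

Thus $G_i$ measures how badly Player $i$ neglects the best option. Such neglect deprives later members of information. The next lemma shows that only a fraction of it is passed on.

**Lemma 5.5.** *Let $i\in S$, and let $J$ be a set of $N\ge1$ earlier members. Then*
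$$R_i+\frac78G_i\le\frac1{8N}\sum_{j\in J}G_j+12\varepsilon+\frac{8m^2\Lambda_N}{\varepsilon N}.$$

*Proof.* Fix a round. The variables $p,s,y,\nu$ and $x_j$ are Player $i$'s. Let $\xi_a=y(a)-\mu(a)$, $\xi_*=\xi_{a^*}$ and $\bar g=\frac1N\sum_{j\in J}g_j$. By Lemma 5.2(ii),
$$\begin{aligned}
\langle p,\mu\rangle-\mu(a^*)&=\langle p,\mu-y\rangle+\sum_ap(a)(y(a)-\nu)-(y(a^*)-\nu)+\xi_*\\
&\le\mathbb E_i\,x_i+3\varepsilon-g_i+\xi_* .
\end{aligned}\tag{1}$$

It remains to bound $\xi_*$. From the definitions of $x_j$ and $Q$,
$$\begin{aligned}
\sum_{j\in J}\mathbb E_i\,x_j&=\sum_ap(a)\sum_{j\in J}\frac{\mathbf 1\{A_j=a\}\,\xi_a(\xi_a+\mu(a)-C_j)}{s(a)+p_j(a)}\\
&=\sum_a\frac{p(a)}{s(a)}\left(\frac{\xi_a^2}2\sum_{j\in J}\frac1{1/s(a)+1/p_j(a)}-Q(a,s(a),\xi_a)\right).
\end{aligned}$$
The first term in the parentheses is nonnegative, so we may keep it for $a=a^*$ only. We have $1/s(a^*)=g_i/\theta$ and $1/p_j(a^*)\le g_j/\theta$. Lemma 5.2(i) and the convexity of $x\mapsto1/x$ therefore give
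$$\frac1N\sum_{j\in J}\mathbb E_i\,x_j\ge\frac{\theta\,\xi_*^2}{2(g_i+\bar g)}-\frac{2mQ^*}N .$$
By the inequality of arithmetic and geometric means,
$$\xi_*\le\frac{g_i+\bar g}8+\frac{2\xi_*^2}{g_i+\bar g}\le\frac{g_i+\bar g}8+\frac4{\theta N}\sum_{j\in J}\mathbb E_i\,x_j+\frac{8mQ^*}{\theta N}.$$
Substitute this into (1), take expectations, and average over rounds. Lemma 5.4 bounds the term containing $Q^*$. By Lemma 5.3, the terms containing neither $Q^*$ nor $g$ total at most $2\varepsilon\theta+3\varepsilon+8\varepsilon\le12\varepsilon$. □

**Lemma 5.6.** *Number the members $1,\dots,k$ in order of play, and let $\rho_r=12\varepsilon+24m^2\Lambda_r/(\varepsilon r)$. Then $R_r\le2\rho_r$ and $G_r\le2\rho_r$ for every $r$.*

*Proof.* We use induction on $r$. The case $r=1$ holds because $\rho_1\ge1$. For $r\ge2$, take $J=\{\lceil r/2\rceil,\dots,r-1\}$. Then $r/3\le N\le r$, and every $j\in J$ has $G_j\le2\rho_j\le4\rho_r$. Lemma 5.5 gives $R_r+\frac78G_r\le\frac32\rho_r$. Both terms on the left are nonnegative, so the claim follows. □

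This is the first assertion of Theorem 2.1. Averaging over $r$ gives the second.

### Coalitions

**Notation 5.3.** *For the protocol of Figure 3, let $x_{ij,t}=\langle u_{j,t},u_{i,t}\rangle$ if $j$ precedes $i$ in round $t$, and $x_{ij,t}=0$ otherwise. With maxima over honest players, let*
$$D=\max_i\frac1T\sum_t\|u_{i,t}\|_2^2,\qquad B=\max_{i,j}\frac1T\sum_tx_{ij,t}.$$

Note that $B\ge0$, since $x_{ii,t}=0$.

**Lemma 5.7.** *Every coalition $S$ of size $k$ satisfies*
$$\frac1{kT}\sum_t\max_a\sum_{i\in S}v_{i,t}(a)\le\sqrt{D/k+2B}.$$

*Proof.* Let $U_t=\sum_{i\in S}u_{i,t}$. Since $v_{i,t}\le u_{i,t}$ in every coordinate, the maximum in round $t$ is at most $\|U_t\|_2$. Also,
$$\sum_t\|U_t\|_2^2=\sum_{i\in S}\sum_t\|u_{i,t}\|_2^2+2\sum_{i,j\in S}\sum_tx_{ij,t}\le kTD+2k^2TB .$$
Apply the Cauchy–Schwarz inequality over $t$. □

**Lemma 5.8.** *Under the hypotheses of Theorem 2.3(b), $D\le m$ and $B\le2\varepsilon^2$. Under those of Theorem 2.3(a), with probability at least $1-\delta/2$, $D\le5m^2/\varepsilon$ and $B\le78\varepsilon^2$.*

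*Proof.* Step 4 ensures that at each of Player $i$'s turns,
$$\sum_jw_jx_{ij}=\langle\lambda,u_i\rangle\le\langle\lambda^+,v_i\rangle=\|\lambda^+\|_1\langle q,v_i\rangle=0 .$$
So Lemma 5.1 applies whenever $|\eta x_{ij}|\le1/2$. With full feedback, $\|u_i\|_2^2\le m$ and $|x_{ij}|\le m$. Hence $B\le m^2\ln n/(\varepsilon^2T)+\varepsilon^2\le2\varepsilon^2$.

With bandit feedback, let $L_i=1/p_i(A_i)\le m/\varepsilon$. Since $q\le2p$, we have $0\le\langle q,\hat c\rangle\le2$, and so
$$|u_i(a)|\le|v_i(a)|\le\max\{2,\ \mathbf 1\{A_i=a\}L_i\}.\tag{2}$$
Thus $\|u_i\|_2^2\le4m+L_i^2\le2m^2/\varepsilon^2$ for every player, honest or not. It follows that $|x_{ij}|\le2m^2/\varepsilon^2$ and $|\eta x_{ij}|\le1/4$.

Now let $i$ and $j$ be honest. We have $\mathbb E_iL_i^2\le m^2/\varepsilon$, so $\mathbb E_i\|u_i\|_2^2\le2m^2/\varepsilon$. When $j$ precedes $i$, (2) gives
$$|x_{ij}|\le\frac{6m}\varepsilon+\mathbf 1\{A_i=A_j\}L_iL_j ,$$
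and moreover
$$\mathbb E_i\big[\mathbf 1\{A_i=A_j\}L_i^2L_j^2\big]=\frac{L_j^2}{p_i(A_j)}\le\frac m\varepsilon L_j^2 .$$
Conditional on the earlier rounds, $x_{ij}^2$ therefore has mean at most $72m^2/\varepsilon^2+2m^3/\varepsilon^2\le38m^3/\varepsilon^2$.

Suppose adapted variables $X_t\in[0,M]$ have conditional means at most $\bar x$. Then $\mathbb E\exp(\sum_tX_t/M)\le\exp(2T\bar x/M)$. So $\sum_tX_t\le2T\bar x+3M\ell$, except with probability $e^{-3\ell}\le\delta/(2n^2)$. Apply this to the sequences $\|u_{i,t}\|_2^2$ and $x_{ij,t}^2$ for $i\ne j$, of which there are at most $n^2$. Using $T\ge m^3\ell/\varepsilon^6$, we obtain $D\le5m^2/\varepsilon$ and $\frac1T\sum_tx_{ij,t}^2\le77m^3/\varepsilon^2$. Lemma 5.1 then gives $B\le\varepsilon^2+77\varepsilon^2$. □

**Lemma 5.9.** *With probability at least $1-\delta/2$, for every coalition $S$ covered by Theorem 2.3, $\mathrm{Reg}(S)$ exceeds the left side of Lemma 5.7 by at most $8\varepsilon$.*

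*Proof.* Fix $S$ of size $k$ and options $a_1,\dots,a_T$. Let
$$Z_{i,t}=C_{i,t}-c_{i,t}(a_t)-v_{i,t}(a_t).$$

With bandit feedback, $\hat c$ is unbiased, so $\mathbb E_iZ=\mathbb E_i\langle p-q,c\rangle\le\varepsilon$. By (2), $|Z|\le3+\mathbf 1\{A=a_t\}/p(a_t)$. Hence $|Z|\le2m/\varepsilon$ and $\mathbb E_iZ^2\le15+m/\varepsilon\le5m/\varepsilon$.

Take $\beta=\varepsilon^2/m$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb E_ie^{\beta Z}\le e^{6\beta\varepsilon}$. By Markov's inequality, except with probability $\delta n^{-k}m^{-T}/4$,
$$\frac1{kT}\sum_{i\in S}\sum_tZ_{i,t}\le6\varepsilon+\frac m{\varepsilon^2}\Big(\frac{\ln m}k+\frac{3\ell}T\Big)\le8\varepsilon .$$
Since $\sum_{S\ne\emptyset}n^{-|S|}<2$, a union bound over coalitions and sequences costs at most $\delta/2$.

With full feedback, $Z_{i,t}=C_{i,t}-\langle q,c_{i,t}\rangle$ does not depend on $a_t$. It is a martingale difference bounded by 1. By Azuma's inequality, every honest $i$ has $\sum_tZ_{i,t}\le8\varepsilon T$, except with probability $ne^{-32\varepsilon^2T}\le\delta/2$. □

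Theorem 2.3 follows by combining Lemmas 5.7, 5.8 and 5.9.

*Proof of Corollary 2.4.* Haussler [16] proved that a family of sets with VC dimension at most $d$, whose pairwise normalized Hamming distances are at least $\zeta$, has at most $e(d+1)(2e/\zeta)^d$ members. Take a maximal such subfamily of $H$ with $\zeta=\varepsilon/m$, and assign each player to a nearest member of it, her *center*.

A player's cost vector differs from her center's in at most $\varepsilon T$ rounds. So the center's best options are within $\varepsilon$ per round of optimal for her. For each cluster with at least $m^2/\varepsilon^3$ players, Theorem 2.3(a) therefore gives the desired bound. The other clusters contain at most $e(d+1)(2em/\varepsilon)^d\,m^2/\varepsilon^3\le\varepsilon|H|$ players in all. □

## 6. OPTIMALITY

We use the following consequence of a conjecture of Brennan and Bresler [8, Conjecture 2.3].

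**Conjecture 6.1 (bipartite planted clique).** *Let $n$ and $T$ be polynomially related, $k=o(\sqrt n)$ and $\kappa=o(\sqrt T)$. Consider a uniformly random matrix in $\{0,1\}^{n\times T}$, and such a matrix in which a uniformly random $k\times\kappa$ submatrix has been set to 1. No randomized polynomial-time test distinguishes the two with error probability tending to zero.*

*Proof of Theorem 2.2(a).* Suppose such a protocol exists. Set
$$\kappa=\lceil T^{1/2-\alpha}\rceil,\qquad\tau=1/\ln T,\qquad\Delta=\tfrac1{24}\,\tau\sqrt{\kappa/T}.$$
Then $T^{-1/4-\alpha}=o(\Delta)$ and $T\Delta^2=T^{\Omega(1)}$. We build a test in three steps. Real numbers are sampled to polynomially many bits, which changes its error by $o(1)$.

*Making the entries Gaussian.* Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $L(z)=e^{\tau z-\tau^2/2}$ and $h=\min\{1,L/2\}$, so that $\phi L$ is the density of $N(\tau,1)$. Then $\int\phi h=1/2-\zeta$, where
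$$0\le\zeta\le\Pr\big(N(\tau,1)>(\ln2)/\tau\big)=T^{-\omega(1)} .$$
By rejection sampling, replace each entry 1 by a sample with density proportional to $\phi h$. Replace each entry 0 by a sample with density proportional to $\phi(1-h)$.

These two densities are within $2\zeta$ in $L^1$ of $2\phi h$ and $2\phi(1-h)$, respectively. Also, $2\phi h$ is within $2\zeta$ of $\phi L$. So, up to total variation $O(\zeta)$, a fair bit becomes $N(0,1)$ and a planted 1 becomes $N(\tau,1)$. The total error over the matrix is $o(1)$.

*Spreading the signal.* Multiply the matrix on the right by a uniformly random $T\times T$ orthogonal matrix, and call the result $X$. In the unplanted case, $X$ has independent standard normal entries. In the planted case, the same vector $v$ is added to each row in a set $S$ of size $k$. This vector is independent of the noise and uniform on the sphere of radius $\tau\sqrt\kappa$.

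Write $v=\tau\sqrt\kappa\,z/\|z\|_2$ with $z$ standard normal. With probability $1-o(1)$, we have $\|z\|_2\le2\sqrt T$, and at least half the coordinates satisfy $|z_t|\ge1/2$. Since $\Phi(x)-1/2\ge x/3$ on $[0,1]$, on this event
$$\frac1T\sum_t\Phi(-|v_t|)\le\frac12-\Delta .\tag{3}$$

*Running the protocol.* Simulate $n$ honest players in a fixed order, with $c_{i,t}(1)=\mathbf 1\{X_{it}<0\}$ and $c_{i,t}(2)=1-c_{i,t}(1)$. Answer "planted" if some player's average cost is at most $1/2-\Delta/2$.

In the unplanted case, each cost paid is a fair bit given the past. The test errs with probability at most $ne^{-T\Delta^2/2}=o(1)$.

In the planted case, condition on $S$ and on a vector $v$ satisfying (3). Then $S$ is a community with $\min_a\mu_t(a)=\Phi(-|v_t|)$. The average of $\mu_t(A_{i,t})-\min_a\mu_t(a)$ over its turns is nonnegative and has expectation $o(\Delta)$. By Markov's inequality, it is at most $\Delta/4$ with probability $1-o(1)$. By Azuma's inequality, the members' average paid cost is within $\Delta/4$ of the average of $\mu_t(A_{i,t})$, with probability $1-o(1)$. Some member then pays at most $1/2-\Delta/2$ on average. The test thus contradicts Conjecture 6.1. □

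*Proof of Theorem 2.2(b).* Keep a weight for each tuple $(S,a_1,\dots,a_T)$ with $\emptyset\ne S\subseteq[n]$. Its initial value is $n^{-|S|}m^{-T}/2$, so the weights sum to at most 1.

At Player $i$'s turn in round $t$, let $p(a)$ be proportional to the total weight of the tuples with $i\in S$ and $a_t=a$. After her post, set $\hat c(a)=C\,\mathbf 1\{A=a\}/p(a)$. Multiply the weight of each tuple with $i\in S$ by $e^{-\eta\hat c(a_t)}/W$, where
$$\eta=\varepsilon/m,\qquad W=\sum_ap(a)e^{-\eta\hat c(a)}.$$
This preserves the total weight, whatever is posted.

We have $\ln W\le-\eta C+\eta^2/(2p(A))$, and no weight ever exceeds 1. So every tuple with $|S|=k$ satisfies
$$\sum_{i\in S}\sum_t\big(C_{i,t}-\hat c_{i,t}(a_t)\big)\le\frac{k\ln2n+T\ln m}\eta+\frac\eta2\sum_{i\in S}\sum_t\frac1{p_{i,t}(A_{i,t})}.$$
Let $S$ be a community and $a_t=a_t^*$. Since $a_t^*$ is determined before the members' turns, the left side has expectation $kT\,R(S)$. The last double sum has expectation $mkT$. □

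For the last part, we construct a single distribution of play with two explanations. In one, each player belongs to a large community and should hardly explore. In the other, she belongs to a small community that depends on her exploration.

*Proof of Theorem 2.2(c).* Let $\Delta=\min\{1/12,\ 1/(3456\,\varepsilon k)\}$. The players are the non-root nodes of a complete $K$-ary tree of depth $k$, and they act level by level in a fixed order. Any remaining players act last and have zero costs. All players are honest.

Option 1 always costs $1/2$. Option 2 costs 0 or 1, and we consider two hypotheses about its mean: *good*, meaning $1/2-\Delta$, and *bad*, meaning $1/2+3\Delta$.

For a node $v$ in a given round, start from the uniform prior on these hypotheses. Apply Bayes' rule to the costs paid in this round by those proper ancestors of $v$ who chose option 2, treating the costs as independent samples. Let $\pi_v$ be the resulting probability of *good*. Call $v$ *undecided* if $\pi_u\in[1/3,2/3]$ for $u=v$ and for every ancestor $u$ of $v$.

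*First instance.* At each node $v$, draw the cost of option 2 with mean
$$y_v=\tfrac12+3\Delta-4\Delta\pi_v .$$
Siblings have the same value of $y_v$, and it is determined before any of them acts. So each set of siblings is a community of size $K$. An undecided node that chooses option 2 has regret $y_v-1/2\ge\Delta/3$.

Choose a uniformly random round and a uniformly random path $v_1,\dots,v_k$ from the first level to a leaf. By the assumed guarantee, for each $r$,
$$\Pr(v_r\text{ is undecided and chooses option 2})\le3\varepsilon/\Delta .$$

Along the path, $\pi$ is a martingale starting at $1/2$. It moves only when option 2 is chosen, and then by at most
$$\frac{4\Delta\,\pi(1-\pi)}{\min\{y,1-y\}}\le4\Delta .$$
Stop it when it leaves $[1/3,2/3]$. The stopped martingale has variance at most $16\Delta^2\cdot3\varepsilon k/\Delta=48\Delta\varepsilon k$. By Chebyshev's inequality, it leaves the interval with probability at most $36\cdot48\Delta\varepsilon k\le1/2$. We may therefore fix a path $S$ whose nodes are all undecided with probability at least $1/2$ in a random round.

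*Second instance.* At the start of each round, secretly choose *good* or *bad* uniformly. The nodes of $S$ receive independent costs for option 2 with the chosen mean. All other nodes receive costs by the rule of the first instance. Now $S$ is a community of size $k$.

We claim that the play, meaning the players' coins, choices and paid costs, has the same distribution in both instances. Given the earlier play, the secret affects only the costs paid by nodes of $S$ for option 2. So at the turn of $v\in S$, the conditional probability of *good* is exactly $\pi_v$. Her cost for option 2 thus has conditional mean $y_v$, as in the first instance. The claim follows by induction over turns.

Given the play so far, an undecided member of $S$ has expected regret $\pi_v\Delta$ for option 1 and $3(1-\pi_v)\Delta$ for option 2. Both are at least $\Delta/3$. Hence $R(S)\ge\Delta/6$. □
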